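# How many pairs? Composite likelihood estimation of integer-valued trawl processes with a growing number of lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer-valued trawl processes can be estimated by maximizing the likelihood of the pairs of observations that are at most $K$ periods apart. The existing theory keeps $K$ fixed. This paper lets $K$ grow with the sample size $n$, up to the classical choice of all pairs. For a Poisson Lévy seed, we prove consistency for every diverging $K$ when the autocorrelations are square summable. For the Gamma trawl with memory parameter $H<1/2$, the estimator of $H$ is consistent if and only if $K=o(n^{1/(1+H)})$. Below this threshold its error has a stable limit. At the threshold the estimator has a non-degenerate random limit, and above it the estimator converges to $1/2$, whatever the true $H$. With all pairs the limit is therefore $\max(H,1/2)$, although the process is strongly mixing and every pairwise likelihood is correctly specified. On a compact parameter set, the all-pairs limit for $H<1/2$ is instead $2H/(1+2H)$. The method-of-moments estimator has the same probability limits for every Lévy seed with four moments.

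## 1 Introduction

This paper asks how many pairs of observations can safely enter the composite likelihood of an integer-valued trawl (IVT) process. These processes, due to Barndorff-Nielsen et al. (2014), are stationary models for counts that allow for long memory. Bennedsen et al. (2023) proposed the maximum composite likelihood (MCL) estimator, built from the bivariate distributions at lags $1,\dots,K$. For fixed $K$ they proved consistency, and asymptotic normality under short memory. When the autocorrelations decay like $k^{-H}$ with $H<1$, they conjectured a stable limit at rate $n^{H/(1+H)}$.

It is tempting to use many lags when the data are persistent, since the memory parameter describes distant lags. Every added lag contributes an unbiased estimating equation, so one may expect the choice to affect efficiency only. We show that it also determines what is being estimated.

The pairwise likelihood with all pairs was studied by Cox and Reid (2004), who noted that it can be inconsistent for a single equicorrelated Gaussian vector. Bachoc et al. (2019) found inconsistency under fixed-domain asymptotics. In those settings the dependence does not die out across the sample. For linear time series, Davis and Yau (2011) compared all pairs with consecutive pairs, and found non-Gaussian limits when the autocorrelations are not square summable. Bennedsen et al. (2026) extended the theory for a fixed set of lags to continuous-time Gaussian processes. For trawl processes, Leonte and Veraart (2023) developed pairwise methods for real-valued data, and Norlyk (2026) treated the Gaussian quasi-likelihood under short memory. We know of no theory for the MCL estimator of a trawl process with growing $K$.

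The scale $n^{1/(1+H)}$ is familiar from work on long memory generated by heavy-tailed durations. It is the order of the longest duration in the sample, and Roughan et al. (1999) pointed out that longer scales are missing from typical paths. It also governs the stable limits of partial sums (Doukhan et al., 2019) and of sample autocovariances at fixed lags (Hsieh et al., 2007). Missing scales need not cause inconsistency. The wavelet estimator of Faÿ et al. (2007) may include all coarse scales, provided its finest scale is of smaller polynomial order than $n^{1/(1+H)}$.

Our contributions are as follows. First, for Poisson IVT processes with square summable autocorrelations, we prove consistency for every diverging $K$ and every family of trawl functions, parametric or not. Second, for the Gamma trawl with $H<1/2$, we find the exact threshold for consistency and the limit below, at and above it. Third, we show that a compact parameter set changes the wrong limit but does not remove it. Lastly, we obtain the same probability limits for the method-of-moments estimator, including the Negative Binomial case.

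Section 2 gives the setup. Section 3 contains the results on the MCL estimator, and Section 4 those on the moment estimator. Section 5 concludes. All proofs are in the Appendix.

## 2 Integer-valued trawl processes and their pairwise likelihood

Let $d:(-\infty,0]\to[0,1]$ be continuous, increasing and integrable. Put $A=\{(x,s):s\le0,\ 0\le x<d(s)\}$ and $A_t=A+(0,t)$. Given a Poisson random measure $N$ on $[0,1]\times\mathbb R$ with constant intensity $\nu$, the Poisson IVT process is $X_t=N(A_t)$. We take the sampling interval as the unit of time and observe $X_1,\dots,X_n$.

The law of the sample is determined by the mean $\mu=\nu\,Leb(A)$ and the autocorrelations $\rho_k=Leb(A\cap A_k)/Leb(A)$. The sequence $\rho$ belongs to the set $\mathcal R$ of convex sequences that decrease from $\rho_0=1$ to zero. We denote the true mean by $\mu_0$ and the true autocorrelations by $r=(r_k)$.

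**Example 2.1 (Gamma trawl).** If $d(s)=(1-s/\alpha)^{-h-1}$ with $\alpha,h>0$, then $\rho_k=(1+k/\alpha)^{-h}$ and $\mu=\nu\alpha/h$. We use $(\mu,\alpha,h)$ as the parameter, with true value $(\mu_0,\alpha_0,H)$ and estimator $(\hat\mu,\hat\alpha,\hat H)$. The process has long memory for $H\le1$ and is strongly mixing for every $H>0$ (Bennedsen et al., 2023, Theorem 3.1).

A pair of observations with correlation $\varrho\in[0,1)$ has the law of $(Z_0+Z_1,Z_0+Z_2)$. Here the $Z_j$ are independent and Poisson, with means $\mu\varrho$, $\mu(1-\varrho)$ and $\mu(1-\varrho)$. Writing $f(x,y;\mu,\varrho)$ for its mass function, the log composite likelihood is
$$
l_{CL}(\mu,\rho)=\sum_{k=1}^K\sum_{i=1}^{n-k}\log f(X_i,X_{i+k};\mu,\rho_k).
$$
A model is a set $\Theta\subset(0,\infty)\times\mathcal R$. To avoid questions of existence, we call any measurable $(\hat\mu,\hat\rho)\in\Theta$ with $l_{CL}(\hat\mu,\hat\rho)\ge\sup_\Theta l_{CL}-1$ an MCL estimator. The following assumption is in force throughout.

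**Assumption 2.1.** The sequence $K=K_n\le n-1$ is deterministic and tends to infinity.

## 3 Asymptotic theory with a growing number of lags

### 3.1 Square summable autocorrelations

**Theorem 3.1.** *Suppose that $\sum_kr_k^2<\infty$ and that $\Theta$ contains $(\mu,r)$ for all $\mu$ in a neighbourhood of $\mu_0$. Then*
$$
\hat\mu\xrightarrow{\mathbb P}\mu_0,\qquad\sum_{k=1}^K\Big(1-\frac kn\Big)(\hat\rho_k-r_k)^2\xrightarrow{\mathbb P}0 .
$$

**Remark 3.1.** No compactness is needed, and $\Theta$ may contain every trawl function. The theorem covers the Exponential and Inverse Gaussian trawls, and the Gamma trawl with $H>1/2$.

### 3.2 The Gamma trawl

For $H<1/2$, the relevant quantity is
$$
\lambda_n=\mu_0\alpha_0^H\,n\,K^{-1-H}.
$$
Up to a bounded factor, this is the expected number of points of $N$ that contribute to more than $K$ observations.

Let $\Pi(dx)=H(1+H)x^{-2-H}dx$ on $(0,\infty)$. Let $Z$ be the centred $(1+H)$-stable variable with $\log\mathbb Ee^{iuZ}=\int(e^{iux}-1-iux)\Pi(dx)$. For $\lambda\in(0,\infty)$, let $(x_j)$ be a Poisson process with intensity $\lambda\Pi$, and put
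$$
F^\lambda(t)=\lambda^{-1}\sum_j(x_j-t)_+,\qquad0<t\le1 .
$$

**Theorem 3.2.** *Consider the Poisson-Gamma model with $(\mu,\alpha,h)\in(0,\infty)^3$. If $H\ge1/2$, then $\hat H\xrightarrow{\mathbb P}H$. If $H<1/2$, the following hold.*

*(i) If $\lambda_n\to\infty$, then*
$$
\lambda_n^{H/(1+H)}(\hat H-H)\xrightarrow{d}-\frac{H(1-2H)^2}{(1-H)^2}\,Z .
$$

*(ii) If $\lambda_n\to\lambda\in(0,\infty)$, then*
$$
\hat H\xrightarrow{d}h_\lambda:=\operatorname*{arg\,max}_{0\le h<1/2}\ \sqrt{1-2h}\int_0^1t^{-h}F^\lambda(t)\,dt .
$$
*The maximizer exists and is unique almost surely, and its law is not a point mass.*

*(iii) If $\lambda_n\to0$, then $\hat H\xrightarrow{\mathbb P}1/2$.*

Applying the theorem along subsequences gives the following.

**Corollary 3.1.** *With all pairs, $\hat H\xrightarrow{\mathbb P}\max(H,1/2)$. For $H<1/2$, the estimator $\hat H$ is consistent if and only if $K=o(n^{1/(1+H)})$. For $0<\kappa<1$, the choice $K=\lfloor n^\kappa\rfloor$ is consistent for every $H>0$ if and only if $\kappa\le2/3$.*

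**Remark 3.2.** The rate in (i) is $n^{H/(1+H)}/K^H$. This is the rate conjectured by Bennedsen et al. (2023) for fixed $K$, divided by $K^H$, and the limit has the stable index they anticipated. Extra lags are thus costly well before they destroy consistency.

**Remark 3.3.** The value $1/2$ has a heuristic explanation. At small correlations, the pairwise likelihood behaves like a least squares fit to the sample autocorrelations. These are of order $k^{-H}$ up to lag $b=n^{1/(1+H)}$ and negligible beyond it. Fitting a multiple of $k^{-h}$, $h<1/2$, over $K\gg b$ lags reduces the sum of squares by an amount of order
$$
b^{1-2H}(1-2h)(b/K)^{1-2h}.
$$
This is largest when $1-2h=1/\log(K/b)$, which tends to zero.

### 3.3 Compact parameter sets

It is customary to assume a compact parameter set, as in Assumption 3.2 of Bennedsen et al. (2023). The scale $\alpha$ then cannot adjust freely, and a different limit appears.

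**Theorem 3.3.** *Consider the Poisson-Gamma model with $H<1/2$. Let the parameter set be a compact subset of $(0,\infty)^3$ whose interior contains $\{(\mu_0,\alpha_0)\}\times[H,1/2]$. Suppose that $\log K/\log n\to\kappa\in[0,1]$, and put $\tau=\max\{1,\kappa(1+H)\}$. Then*
$$
\hat H\xrightarrow{\mathbb P}h^*:=\frac{\tau-1+H}{2\tau-1}.
$$
*In particular, with all pairs, $\hat H\xrightarrow{\mathbb P}2H/(1+2H)$.*

For example, if $H=1/4$, the all-pairs estimator converges to $1/3$ on every such compact set, and to $1/2$ without constraints.

## 4 Method-of-moments estimation

A general IVT process is obtained by giving the points of $N$ integer marks, with intensity $\eta(y)$ for mark $y\neq0$, and summing the marks in $A_t$. The autocorrelations are unchanged. The moment estimator of the trawl parameters minimizes
$$
\sum_{k=1}^K(\rho_k-\check r_k)^2,\qquad
\check r_k=\frac{\sum_{i\le n-k}(X_i-\bar X)(X_{i+k}-\bar X)}{\sum_{i\le n}(X_i-\bar X)^2};
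$$
see Bennedsen et al. (2023, Section S3). For the Gamma trawl, let $(\check\alpha,\check H)$ minimize this sum to within $1/n$.

**Theorem 4.1.** *Suppose that $0<\sum_yy^4\eta(y)<\infty$.*

*(i) Let the minimum be taken over $(0,\infty)^2$. If $H\ge1/2$ or $K=o(n^{1/(1+H)})$, then $\check H\xrightarrow{\mathbb P}H$. If $H<1/2$ and $K/n^{1/(1+H)}\to\infty$, then $\check H\xrightarrow{\mathbb P}1/2$.*

*(ii) Let $H<1/2$ and $\log K/\log n\to\kappa$. If the minimum is taken over a compact subset of $(0,\infty)^2$ containing $\{\alpha_0\}\times[H,1/2]$, then $\check H\xrightarrow{\mathbb P}h^*$.*

## 5 Conclusion

For Poisson IVT processes with square summable autocorrelations, the number of lags in the pairwise likelihood does not affect consistency. Under stronger memory it does. The lags must then be short compared with the longest duration in the sample, and the all-pairs estimator converges to an explicit wrong value. For the Gamma trawl, $K=O(n^{2/3})$ gives a consistent estimator of $H$ in all cases.

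We have not treated the Negative Binomial pairwise likelihood. Its score at zero correlation grows exponentially along the diagonal, so the polynomial bounds used below fail. For that seed our results cover only the moment estimator.

## A Mathematical proofs

Positive constants $C,c$ do not depend on $n$, $K$ or the lag. A function is *polynomially bounded* if its modulus is at most $C(1+x+y)^C$. Inequalities containing $o_P$ or $O_P$ terms hold with probability tending to one. We write $\xi_n\succeq a_n$ if $\lim_{\epsilon\downarrow0}\limsup_n\mathbb P(\xi_n\le\epsilon a_n)=0$.

Sums over $k$ run from $1$ to $K$ unless indicated. Put $w_k=1-k/n$, $W=\sum_kw_k\ge K/2$ and $\|\rho\|^2=\sum_k\rho_k^2$. For $\rho\in\mathcal R$ and $1\le j\le K$, monotonicity, Chebyshev's sum inequality and convexity give
$$
j\rho_j^2\le\|\rho\|^2\le2\sum_kw_k\rho_k^2,\qquad\rho_j-\rho_{j+1}\le2\rho_{\lceil j/2\rceil}/j.\tag{A.1}
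$$

We fix $\gamma\in(0,1/2]$ such that $\sum_{j\le m}r_j^2\le Cm^{1-2\gamma}$ for $m\ge1$. Then $r_j\le Cj^{-\gamma}$. Define
$$
b=\lceil n^{1/(1+\gamma)}\rceil,\qquad B=K\wedge b,\qquad e_n=K^{1/2}b^{-2\gamma}.
$$
We take $\gamma=1/2$ in Theorem 3.1. For the Gamma trawl we take $\gamma=2/5$ if $H=1/2$, and $\gamma=H$ if $H<1/2$.

### A.1 Sample moments

For each non-empty interval $J\subset\{1,\dots,n\}$, let $N_J$ count the points of $N$ that lie in $A_i$ for exactly those $i\in\{1,\dots,n\}$ that belong to $J$. We call $|J|$ the length of such a point. The $N_J$ are independent Poisson variables, with means $\pi_J$ say, and $X_i=\sum_{J\ni i}N_J$. Since $\sum_{J\ni i,j}\pi_J=\mu_0r_{|i-j|}$, for $0\le k<n$ we have
$$
\sum_J\pi_J(|J|-k)_+=\mu_0(n-k)r_k,\qquad
\sum_{|J|>k}\pi_J=\mu_0\{(n-k)(r_k-r_{k+1})+r_{k+1}\}.\tag{A.2}
$$

Given an integer $L\ge2$, call a point *long* if its length exceeds $L$, and *short* otherwise. Write $X=X'+X''$ for the short and long parts, and put $\mu_i''=\mathbb EX_i''$. We have $(|J|\wedge L)^2\le2\sum_{j=0}^{L-1}(|J|-j)_+$. Also, a long interval containing $i$ contains one of $i\pm\lfloor L/2\rfloor$. Hence
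$$
\sum_J\pi_J(|J|\wedge L)^2\le2\mu_0n\sum_{j=0}^{L-1}r_j,\qquad
\mu_i''\le2\mu_0r_{\lfloor L/2\rfloor},\qquad
\sum_{|J|>L}\pi_J\le\frac{2\mu_0n}{L}r_{\lfloor L/2\rfloor}.\tag{A.3}
$$

For a function $\psi(x,y)$, write $\langle\psi\rangle_k=n^{-1}\sum_{i\le n-k}\psi(X_i,X_{i+k})$.

**Lemma A.1.** *If $\psi$ is polynomially bounded, then $\mathbb E|\langle\psi\rangle_k-\mathbb E\langle\psi\rangle_k|\le Cb^{-\gamma}$, where $C$ depends on $\psi$ only through its bound. Suppose that $\psi$ also depends smoothly on a parameter in a compact rectangle of $\mathbb R^2$, with derivatives of order at most two polynomially bounded. Then the same holds with the supremum over the rectangle inside the expectation.*

*Proof.* Take $L=b$. The number of long points covering $i$ or $j$ is Poisson with mean $O(b^{-\gamma})$ and is independent of $X'$. Hence $\mathbb E|\psi(X_i,X_j)-\psi(X_i',X_j')|\le Cb^{-\gamma}$, and we may replace $X$ by $X'$.

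The Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) states that $\operatorname{Var}\xi\le\sum_J\pi_J\mathbb E(\Delta_J\xi)^2$ for square integrable functions $\xi$ of $(N_J)$. Here $\Delta_J\xi$ is the change in $\xi$ when $N_J$ increases by one. Such an increase changes at most $2|J|$ summands, each by an amount bounded in $L^2$. By (A.3), the variance of the average computed from $X'$ is at most $Cb^{1-\gamma}/n\le Cb^{-2\gamma}$.

For the last claim, the supremum of a function on a rectangle is at most a constant times the sum of the $L^1$ norms of the function, its first derivatives and its mixed derivative. Apply the first claim to each of these. ∎

Put $Y_i=X_i-\mu_0$. For $0\le k<n$ define
$$
\hat r_k=\frac1{n\mu_0}\sum_{i\le n-k}Y_iY_{i+k},\qquad
D_k=\frac1{n\mu_0}\sum_JN_J(|J|-k)_+,\qquad
\zeta_k=\frac1n\sum_{i\le n-k}(Y_i+Y_{i+k}).
$$
Then $D_k\ge0$ and $\mathbb ED_k=w_kr_k$. Let $R_k=\hat r_k-D_k$ and $S_m=R_1+\dots+R_m$.

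**Lemma A.2.** *For every $\epsilon>0$ there are $C$ and events $E_n$ with $\mathbb P(E_n)\ge1-\epsilon$ such that $D_k=0$ on $E_n$ for $k\ge Cb$, and*
$$
\mathbb E[\zeta_k^2;E_n]\le Cb^{-2\gamma},\qquad
\mathbb E[R_k^2;E_n]\le Cb^{-3\gamma},\qquad
\mathbb E[S_m^2;E_n]\le Cb^{-3\gamma}m(m\wedge b).
$$

*Proof.* Let $L$ be a large fixed multiple of $b$, and let $E_n$ be the event that there is no long point. By (A.3), $\mathbb P(E_n)\ge1-\epsilon$. On $E_n$ we have $Y_i=Y_i'-\mu_i''$, where $Y_i'=X_i'-\mathbb EX_i'$ and $\mu_i''\le Cb^{-\gamma}$.

The covariances $\Sigma_{ij}$ of $Y'$ lie between $0$ and $\mu_0r_{|i-j|}1\{|i-j|<L\}$. Thus
$$
\sum_j\Sigma_{ij}\le Cb^{1-\gamma},\qquad\sum_j\Sigma_{ij}^2\le Cb^{1-2\gamma}.
$$
In particular, $n^{-1}\sum_ia_iY_i'$ has $L^2$ norm at most $Cb^{-\gamma}\max_i|a_i|$ for deterministic $a_i$. This proves the bound for $\zeta_k$. It also shows that the terms of $R_k$ involving $\mu''$ have $L^2$ norm at most $Cb^{-2\gamma}$. They obey both remaining bounds, because $mb^{-\gamma}\le m\wedge b$ for $m\le n$.

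The rest of $R_k$ is $(n\mu_0)^{-1}\sum_iU_{i,i+k}$, where, summing over short intervals,
$$
U_{ij}=\sum_{J\ni i}\sum_{J'\ni j}\big\{(N_J-\pi_J)(N_{J'}-\pi_{J'})-1\{J=J'\}N_J\big\}.
$$
The summands are centred and are orthogonal for distinct unordered pairs $\{J,J'\}$. Their variances are $\pi_J\pi_{J'}(1+1\{J=J'\})$. Hence $\mathbb EU_{ij}U_{i'j'}=\Sigma_{ii'}\Sigma_{jj'}+\Sigma_{ij'}\Sigma_{ji'}$.

By Cauchy–Schwarz, the sum of the $U_{ij}$ at one lag has second moment at most $Cnb^{1-2\gamma}$. The sum over $m$ lags has second moment at most $2nm(\max_i\sum_j\Sigma_{ij})^2\le Cnmb^{2-2\gamma}$. Divide by $n^2$ and use $n\asymp b^{1+\gamma}$. ∎

Define $\Lambda(\rho)=\sum_k\rho_k\hat r_k$.

**Lemma A.3.** *(a) If $\gamma>1/3$, then $e_n\to0$, and $|\sum_k\rho_kR_k|\le o_P(1)\|\rho\|$ uniformly in $\rho\in\mathcal R$.*

*(b) Let $r$ come from the Gamma trawl with $H<1/2$, and fix $s\in(0,1-H)$. There are $\xi_n\succeq1$ such that, uniformly over $T>0$ and $\rho\in\mathcal R$ with $\rho_k\le Tk^{-s}$ for $1\le k\le K$,*
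$$
\xi_n\rho_BB^{1-H}-o_P(1)\,TB^{1-H-s}\le\Lambda(\rho)\le O_P(1)\,TB^{1-H-s}.
$$

*Proof.* Summation by parts and (A.1) give
$$
\Big|\sum_k\rho_kR_k\Big|\le2\sum_{m<K}\rho_{\lceil m/2\rceil}\frac{|S_m|}m+\rho_K|S_K|.\tag{A.4}
$$

(a) The right side is at most $C\|\rho\|(\sum_{m<K}S_m^2/m^2+S_K^2/K)^{1/2}$. On $E_n$, the expression in parentheses has expectation $O(b^{1-3\gamma}\log n)$. Also $e_n^2\le b^{1-3\gamma}$.

(b) The right side of (A.4) is at most $CT(\sum_{m<K}m^{-1-s}|S_m|+K^{-s}|S_K|)$. By Lemma A.2,
$$
\mathbb E[|S_m|;E_n]\le
\begin{cases}Cb^{-H/2}m^{1-H},&m\le b,\\ Cb^{1-H}(m/n)^{s/2},&b<m<n.\end{cases}
$$
Summing shows that (A.4) is $o_P(1)TB^{1-H-s}$. On $E_n$ we also have $\sum_k\rho_kD_k\le T\sum_{k\le K\wedge Cb}k^{-s}D_k$, and the last sum has mean $O(B^{1-H-s})$. This proves the upper bound.

The lower bound holds with $\xi_n=B^{H-1}\sum_{k\le B}D_k$. To see that $\xi_n\succeq1$, let $m=\lceil\epsilon B\rceil$ with $\epsilon<1$. By (A.2), for large $n$ the number of points of length above $2m$ is Poisson with mean at least $cnm^{-1-H}\ge c\epsilon^{-1-H}$. With probability $1-O(\epsilon^{1+H})$ it exceeds half its mean. In that case $D_k\ge cm^{-H}$ for $k\le m$, so $\xi_n\ge c\epsilon^{1-H}$. ∎

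### A.2 A uniform expansion of the composite likelihood

Let $p_\mu$ be the Poisson mass function, and put $g(x,y;\mu,\varrho)=\log\{f(x,y;\mu,\varrho)/(p_\mu(x)p_\mu(y))\}$. Then
$$
e^{g}=e^{\mu\varrho}\sum_{j=0}^{x\wedge y}\binom xj\binom yj\,j!\,(\varrho/\mu)^j(1-\varrho)^{x+y-2j}.\tag{A.5}
$$
Thus $g=\mu\varrho+(x+y)\log(1-\varrho)+\log P(\varrho\mu^{-1}(1-\varrho)^{-2})$, where $P(z)=\sum_j\binom xj\binom yjj!\,z^j$. Comparing coefficients gives $0\le P^{(i)}\le(xy)^iP$ on $[0,\infty)$. For $\mu$ in a compact subset of $(0,\infty)$, it follows that $g$ and each of its derivatives in $(\mu,\varrho)$ are bounded in modulus by
$$
C\{(1+x+y)/(1-\varrho)\}^C.\tag{A.6}
$$
At $\varrho=0$ we have $g=0$ and $\partial_\varrho g=a_\mu:=(x-\mu)(y-\mu)/\mu$. For $\delta\le1/2$ and $\varrho\ge1-\delta$, formula (A.5) also gives
$$
(x+y)\log(1-\varrho)\le g(x,y;\mu,\varrho)\le g(x,y;\mu,1-\delta)+2\delta(\mu+x).\tag{A.7}
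$$

Let $\bar\varrho=1-\delta>r_1$. Define $g^*\ge g$ to equal $g$ for $\varrho\le\bar\varrho$, and the right side of (A.7) for $\varrho>\bar\varrho$. Write $g^*=\varrho a_\mu+\varrho^2q$. By Taylor's formula and (A.6), Lemma A.1 applies to $q$ on each of these two ranges of $\varrho$.

For $\varrho'\in[0,r_1]$, let $\mathbb E_{\varrho'}$ denote expectation under $f(\cdot,\cdot;\mu_0,\varrho')$. Put
$$
\omega(\varrho,\varrho')=-\mathbb E_{\varrho'}q(\cdot,\cdot;\mu_0,\varrho),\qquad
M(\varrho,\varrho')=\mathbb E_{\varrho'}g^*(\cdot,\cdot;\mu_0,\varrho)=\varrho\varrho'-\omega(\varrho,\varrho')\varrho^2 .
$$
For $\varrho\le\bar\varrho$, the difference $M(\varrho',\varrho')-M(\varrho,\varrho')$ is a Kullback–Leibler divergence. Since $f(0,0;\mu_0,\varrho)=e^{-\mu_0(2-\varrho)}$, Pinsker's inequality bounds it below by $c_0(\varrho-\varrho')^2$, with $c_0$ depending only on $\mu_0$. For $\varrho>\bar\varrho$ the difference is at least $c_0(\bar\varrho-r_1)^2-4\delta\mu_0$. We fix $\delta$ so small that this is positive. Then
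$$
M(\varrho',\varrho')-M(\varrho,\varrho')\ge c(\varrho-\varrho')^2,\qquad0\le\varrho<1 .\tag{A.8}
$$

The function $\omega$ is bounded, and (A.8) gives $\omega(\varrho,0)\ge c$. Replacing the common summand $Z_0$ by an independent copy in one coordinate shows that $|\mathbb E_{\varrho'}\psi-\mathbb E_0\psi|\le C\varrho'$ for polynomially bounded $\psi$. The information identity gives $\omega(0,0)=\frac12\mathbb E_0a_{\mu_0}^2=\frac12$. Hence, for some fixed $k_0$,
$$
\inf_\varrho\omega(\varrho,r_k)\ge c\ \text{ for }k\ge k_0,\qquad
\omega(\varrho,\varrho')\to\tfrac12\ \text{ as }\varrho,\varrho'\to0 .\tag{A.9}
$$
Put $Q(\rho)=\sum_kw_k\,\omega(\rho_k,r_k)\rho_k^2$. Then $c\|\rho\|^2-C\le Q(\rho)\le C\|\rho\|^2$.

Let $\tilde\mu=\mu_0+\sum_k\zeta_k/(2W)$ and $\zeta=(K^{-1}\sum_k\zeta_k^2)^{1/2}$. By Lemma A.2, $|\tilde\mu-\mu_0|\le\zeta=O_P(b^{-\gamma})$. Up to a term free of the parameters, $l_{CL}/n$ equals
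$$
V(\mu,\rho)=-2W\{\tilde\mu\log(\tilde\mu/\mu)+\mu-\tilde\mu\}+\sum_k\langle g(\cdot,\cdot;\mu,\rho_k)\rangle_k .\tag{A.10}
$$
Write $\hat V=V(\hat\mu,\hat\rho)$.

A *competitor* is a deterministic $\rho\in\mathcal R$, possibly depending on $n$, such that $\rho_K\le\bar\varrho$ and $(\mu,\rho)\in\Theta$ for all $\mu$ in a fixed neighbourhood of $\mu_0$. Let $\ell(\rho)$ be the number of lags $1\le k\le K$ with $\rho_k>\bar\varrho$.

**Proposition A.1.** *If $(\mu_0,r)\in\Theta$, then $\hat\mu\xrightarrow{\mathbb P}\mu_0$ and*
$$
\hat V\le(1+o_P(1))\Lambda(\hat\rho)-Q(\hat\rho)-cK(\hat\mu-\tilde\mu)^2+o_P(1)\|\hat\rho\|^2+O_P(e_n)\|\hat\rho\| .\tag{A.11}
$$
*For every competitor $\rho$,*
$$
\hat V\ge(1+o_P(1))\Lambda(\rho)-Q(\rho)-o_P(1)\|\rho\|^2-O_P(e_n)\|\rho\|-O_P(1)\ell(\rho)-1/n .\tag{A.12}
$$

*Proof.* By Lemma A.1, $l_{CL}(\mu_0,r)\ge-CnW$ with probability tending to one. Since $f\le\{p_\mu(x)p_\mu(y)\}^{1/2}$, we also have $l_{CL}(\mu,\rho)\le nW(\tilde\mu\log\mu-\mu)$. So $\hat\mu$ lies in a fixed compact interval $\mathcal M\subset(0,\infty)$ with probability tending to one.

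Fix $\epsilon\in(0,1/2)$. By (A.7), replacing each $\rho_k$ by $\rho_k\wedge(1-\epsilon)$ lowers $l_{CL}/(nW)$ by at most $2\epsilon(\mu+2\tilde\mu)$. Apply Lemma A.1 to $\log f$ on $\mathcal M\times[0,1-\epsilon]$. A bivariate Kullback–Leibler divergence is at least that of the first marginals, so
$$
\frac{l_{CL}(\hat\mu,\hat\rho)-l_{CL}(\mu_0,r)}{nW}\le-KL(p_{\mu_0}\|p_{\hat\mu})+C\epsilon+o_P(1).
$$
As $\epsilon$ is arbitrary, $\hat\mu$ is consistent.

Next, $\mu\langle a_\mu\rangle_k=\mu_0\hat r_k-(\mu-\mu_0)\zeta_k+w_k(\mu-\mu_0)^2$. For $\mu\in\mathcal M$, Cauchy–Schwarz gives
$$
\begin{aligned}
\Big|\sum_k\rho_k\langle a_\mu\rangle_k-\frac{\mu_0}\mu\Lambda(\rho)\Big|
&\le CK^{1/2}\|\rho\|\{(\mu-\tilde\mu)^2+\zeta^2\}\\
&\le C|\mu-\tilde\mu|\{K(\mu-\tilde\mu)^2+\|\rho\|^2\}+O_P(e_n)\|\rho\| .
\end{aligned}
$$
Let $\varepsilon_k$ be the supremum of $|\langle q\rangle_k-\mathbb E\langle q\rangle_k|$ over $\mathcal M\times[0,1)$. By (A.1),
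$$
\Big|\sum_k\rho_k^2\langle q(\cdot,\cdot;\mu,\rho_k)\rangle_k+Q(\rho)\Big|\le\|\rho\|^2\Big(C|\mu-\mu_0|+\sum_k\frac{\varepsilon_k}k\Big).
$$
The last sum is $O_P(b^{-\gamma}\log n)$ by Lemma A.1. The first term of (A.10) is at most $-cK(\mu-\tilde\mu)^2$. Taking $\mu=\hat\mu$ and using $g\le g^*$ proves (A.11).

For (A.12), use $\hat V\ge V(\tilde\mu,\rho)-1/n$ and the same two bounds. It remains to control $g^*-g$, which vanishes at lags above $\ell=\ell(\rho)$. At a lag $k\le\ell$, (A.7) bounds its average by $O_P(1)|\log(1-\rho_k)|$, uniformly in $k$. Since $\rho_{\ell+1}\le\bar\varrho$, convexity gives $1-\rho_k\ge\delta k/(\ell+1)$. Therefore $\sum_{k\le\ell}|\log(1-\rho_k)|\le C\ell$. ∎

Since $\ell(\rho)\le4\|\rho\|^2$, we also obtain the cruder bounds
$$
\hat V\le2\Lambda(\hat\rho)_+-c\|\hat\rho\|^2+O_P(1+e_n^2),\tag{A.13}
$$
$$
\hat V\ge(1+o_P(1))\Lambda(\rho)-O_P(1+\|\rho\|^2+e_n^2).\tag{A.14}
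$$

### A.3 Proof of Theorem 3.1

Here $\gamma=1/2$, and monotonicity gives $r_k=o(k^{-1/2})$. Take $L=b$. By (A.3), there is no long point with probability tending to one. Let $D_k'$ be the contribution of the short points to $D_k$. It vanishes for $k\ge b$, and (A.3) gives
$$
\sum_k\operatorname{Var}D_k'\le\frac{Cb}n\sum_{j=0}^{b-1}r_j\to0,\qquad
0\le w_kr_k-\mathbb ED_k'\le r_k\wedge2r_{\lfloor b/2\rfloor}.
$$
Hence $\sum_k(D_k-w_kr_k)^2=o_P(1)$. Together with Lemma A.3(a), this gives, uniformly in $\rho$,
$$
\Lambda(\rho)=\sum_kw_kr_k\rho_k+o_P(1)\|\rho\|.\tag{A.15}
$$
The sequence $r$ is a competitor with $\ell(r)=0$. So (A.11), (A.12) and (A.8) yield
$$
c\sum_kw_k(\hat\rho_k-r_k)^2\le\sum_kw_k\{M(r_k,r_k)-M(\hat\rho_k,r_k)\}\le o_P(1)(1+\|\hat\rho\|^2).
$$
By (A.1), $\|\hat\rho\|^2\le4\sum_kw_k(\hat\rho_k-r_k)^2+C$. The result follows. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.4.** *Let $\rho_k=(1+k/\alpha)^{-h}$, $s\in(0,1)$ and $1\le k\le K$. If $h\le s$, then $\rho_k\le\|\rho\|K^{s-1/2}k^{-s}$. If $h\ge s$, then $\rho_k\le(1+e^2\|\rho\|^2)^sk^{-s}$.*

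*Proof.* The sequence $k^h\rho_k$ increases, so $\rho_k\le\rho_K(K/k)^h$. With (A.1), this proves the first claim.

For the second, put $a=\alpha/h$. Bernoulli's inequality gives $\rho_k^{-1/s}\ge k/a$. As $\rho_k\le1$, it follows that $\rho_k\le\{(a\wedge K)/k\}^s$. Also $\rho_j\ge e^{-j/a}$, so $\|\rho\|^2\ge e^{-2}\lfloor a\wedge K\rfloor$. ∎

**The case $H>1/2$.** By Theorem 3.1, $\hat\rho_1$ and $\hat\rho_2$ are consistent. The ratio $\log\rho_2/\log\rho_1=\log(1+2/\alpha)/\log(1+1/\alpha)$ is strictly increasing in $\alpha$. Hence $\hat\alpha$ is consistent, and then so is $\hat H$.

**The case $H=1/2$.** Lemma A.3(a) applies. Take the competitor with parameters $(\alpha_0,h)$, where $h>1/2$. It has $\rho\le r$, $\ell(\rho)=0$ and $\sum_{k\ge1}\rho_kr_k<\infty$. For fixed $k$, the ergodic theorem and Lemma A.2 give $D_k\xrightarrow{\mathbb P}r_k$. Since $D_k\ge0$, (A.12) and (A.9) yield
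$$
\hat V\ge\sum_{k=1}^\infty\{\rho_kr_k-\omega(\rho_k,r_k)\rho_k^2\}-o_P(1)\ge\frac14\sum_{k=1}^\infty\rho_k^2-C-o_P(1),
$$
with $C$ independent of $h$. Letting $h\downarrow1/2$ shows that $\hat V\xrightarrow{\mathbb P}\infty$.

Now use Lemma A.4 and $\mathbb ED_k\le Ck^{-1/2}$. On $\{\hat H\le s\}$ with $s<1/2$, we get $\sum_k\hat\rho_kD_k\le O_P(1)\|\hat\rho\|$. On $\{\hat H\ge s\}$ with $1/2<s<1$, we get $\sum_k\hat\rho_kD_k\le O_P(1)(1+\|\hat\rho\|^2)^s$. On either event, (A.13) gives $\hat V\le O_P(1)$. Both events therefore have probability tending to zero.

**Two bounds for $H<1/2$.** Fix $s\in(0,1-H)$. Combine (A.13), Lemma A.3(b) and Lemma A.4, and use $\sup_{x\ge0}(Tx^s-cx)\le CT^{1/(1-s)}$. This gives
$$
\hat V\le O_P(K^{s-1/2}B^{1-H-s})\|\hat\rho\|-c\|\hat\rho\|^2+O_P(1+e_n^2)\quad\text{on }\{\hat H\le s\},\tag{A.16}
$$
$$
\hat V\le O_P(B^{1-H/(1-s)}+e_n^2)\quad\text{on }\{\hat H\ge s\}.\tag{A.17}
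$$

**Part (iii).** Here $b^{-H}\le b/K\to0$, so $B=b$ and $e_n^2\le b^{1-2H}(b/K)$. Fix $\epsilon\in(0,1/2-H)$. Choose $\epsilon'>0$ such that
$$
3\epsilon'<2\epsilon,\qquad1-2H-3\epsilon'H>1-\frac H{1/2-\epsilon}.
$$
Take the competitor with $h=1/2-\epsilon'$ and $\alpha^h=T:=b^{h-H}(b/K)^{3\epsilon'}$. Then $\alpha\le b$, $\rho_k\le Tk^{-h}$, $\rho_b\ge T(2b)^{-h}$ and $\rho_K\to0$. Moreover,
$$
v_n:=Tb^{1-H-h}=b^{1-2H}(b/K)^{3\epsilon'},\qquad
\|\rho\|^2\le CT^2K^{2\epsilon'}=Cv_n(b/K)^{\epsilon'} .
$$
We have $v_n\ge b^{1-2H-3\epsilon'H}\to\infty$ and $e_n^2=o(v_n)$. So (A.14) and Lemma A.3(b) give $\hat V\succeq v_n$.

On $\{\hat H\le1/2-\epsilon\}$, maximizing (A.16) over $\|\hat\rho\|$ gives
$$
\hat V\le O_P\big(b^{1-2H}(b/K)^{2\epsilon}+1+e_n^2\big)=o_P(v_n).
$$
On $\{\hat H\ge1/2+\epsilon\}$, (A.17) and the choice of $\epsilon'$ give $\hat V\le o_P(v_n)$. Both events thus have probability tending to zero.

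**Parts (i) and (ii).** Now $K=O(b)$. Put $\sigma=(\alpha_0/K)^H$. Then $K\sigma^2\to\infty$, $e_n^2=o(K\sigma^2)$, and $w_k\to1$ uniformly. Let $F_n(t)=\hat r_{\lceil Kt\rceil}/\sigma$. Let $F(t)=t^{-H}$ in case (i) and $F=F^\lambda$ in case (ii). We write $\|\cdot\|_2$ for the norm of $L^2(0,1)$.

*Step 1: $F_n\to F$ in distribution in $L^2(0,1)$.* In case (i), $K=o(b)$. Since $D_0-D_k=(n\mu_0)^{-1}\sum_JN_J(|J|\wedge k)$, (A.3) gives $\operatorname{Var}(D_0-D_k)\le CK^{1-H}/n=o(b^{-2H})$. With Lemma A.2, this yields
$$
\frac1K\sum_k\{\hat r_k-w_kr_k-(D_0-1)\}^2=o_P(b^{-2H}).\tag{A.18}
$$
Here $D_0-1=\bar X/\mu_0-1=O_P(b^{-H})=o_P(\sigma)$. Also $r_{\lceil Kt\rceil}/\sigma$ is bounded by $t^{-H}$ and converges to it. The claim follows.

In case (ii), the $R_k$ contribute $O_P(b^{-H/2})$ in norm, and
$$
D_{\lceil Kt\rceil}/\sigma=\lambda_n^{-1}\sum_JN_J\big(|J|/K-\lceil Kt\rceil/K\big)_+ .
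$$
The rescaled lengths $|J|/K$ form a Poisson process. By (A.2), the mean number above $x>0$ tends to $\lambda Hx^{-1-H}=\lambda\Pi(x,\infty)$. So the contribution of those above $\epsilon$ converges in distribution to the corresponding part of $F^\lambda$.

The contribution of the others vanishes for $t>\epsilon$. For $t\le\epsilon$ it has mean at most $t^{-H}$ and, by (A.3), bounded variance. Its expected squared norm is therefore $O(\epsilon^{1-2H})$. The same bound holds for $F^\lambda$. Let $\epsilon\downarrow0$.

*Step 2: the limiting optimization problem.* For $\beta>0$ and $0\le h<1/2$, put
$$
\Phi(\beta,h)=\beta\int_0^1t^{-h}F(t)\,dt-\frac{\beta^2}{2(1-2h)}.
$$
Define $\Phi_n$ in the same way from $F_n$. For fixed $\beta>0$ and $0<h<1/2$, take the competitor with $\alpha=K(\beta\sigma)^{1/h}$. Then $\rho_{\lceil Kt\rceil}/\sigma$ is bounded by $\beta t^{-h}$ and converges to it, and $\ell(\rho)\le C\alpha=o(K\sigma^2)$. By (A.12) and (A.9),
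$$
\hat V/(K\sigma^2)\ge\Phi_n(\beta,h)-o_P(1).\tag{A.19}
$$
Almost surely $F\ge0$ and $F\ne0$, so $\Phi(\beta,1/4)>0$ for small $\beta$. Hence $\hat V\succeq K^{1-2H}$. By (A.17), $\mathbb P(\hat H\ge s)\to0$ for every $s>1/2$.

Put $G_n(t)=\hat\rho_{\lceil Kt\rceil}/\sigma$ and $\hat\beta=G_n(1)\le\|G_n\|_2$. Note that $\Lambda(\hat\rho)=K\sigma^2\int F_nG_n$ and $\|\hat\rho\|^2=K\sigma^2\|G_n\|_2^2$. By (A.13) and (A.11), the variables $\|G_n\|_2$, $\hat V/(K\sigma^2)$ and $(\hat\mu-\tilde\mu)/\sigma$ are $O_P(1)$. In particular $\hat\rho_K\xrightarrow{\mathbb P}0$. As $\hat H=O_P(1)$, this forces $\hat\alpha/K\xrightarrow{\mathbb P}0$.

Given any subsequence, pass to a further subsequence and use Skorokhod's representation. We may then assume that $F_n$, all these variables, and the error terms in (A.11) and in (A.19) for rational $(\beta,h)$ converge almost surely. Let $(\beta,h,u)$ be the limit of $(\hat\beta,\hat H,(\hat\mu-\tilde\mu)/\sigma)$. Then
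$$
G_n(t)=\hat\beta\Big(\frac{\hat\alpha+\lceil Kt\rceil}{\hat\alpha+K}\Big)^{-\hat H}\to G(t):=\beta t^{-h}
$$
pointwise. Since the norms are bounded, the convergence is also weak in $L^2$. By (A.9) and Fatou's lemma, $\liminf Q(\hat\rho)/(K\sigma^2)\ge\frac12\|G\|_2^2$. So (A.11) and (A.19) give
$$
0<\sup\Phi\le\int_0^1FG-\tfrac12\|G\|_2^2-cu^2 .
$$
It follows that $\beta>0$, and $h<1/2$ because $G\in L^2$. Hence $u=0$ and $(\beta,h)$ maximizes $\Phi$. Maximizing first over $\beta$ shows that $h$ maximizes
$$
m(h)=\sqrt{1-2h}\int_0^1t^{-h}F(t)\,dt .
$$
In particular, a maximizer exists almost surely.

*Step 3: conclusion of (ii).* It remains to prove uniqueness and non-degeneracy. Let $y_1>y_2$ be the two largest $x_j$ in $(0,1)$, and condition on all the other points. Then $(y_1,y_2)$ has a density. Each $y_i$ enters $m(h)$ through the convex term
$$
\frac{\sqrt{1-2h}\;y_i^{2-h}}{\lambda(1-h)(2-h)} .
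$$
So $\sup_hm(h)$ is a finite convex function of $(y_1,y_2)$, and it is differentiable almost everywhere. At a point of differentiability, its gradient equals that of $m(h)$ for every maximizer $h$. The ratio of the two components is $(y_1/y_2)^{1-h}$, which determines $h$. This proves uniqueness, and hence $\hat H\xrightarrow dh_\lambda$.

Since $F^\lambda$ is decreasing and not constant, $m'(0)=\int_0^1(-\log t-1)F^\lambda(t)\,dt>0$. Thus $h_\lambda>0$ almost surely.

On the other hand, with positive probability the points below $1$ contribute a bounded norm, while exactly one point exceeds $1$ and is as large as we please. Then $F^\lambda/\|F^\lambda\|_2$ is close to the constant $1$ in $L^2$. The functions $\sqrt{1-2h}\,t^{-h}$ have unit norm, so $m(h)/\|F^\lambda\|_2$ is uniformly close to $\sqrt{1-2h}/(1-h)$. This function is strictly decreasing. Hence $\mathbb P(h_\lambda<\epsilon)>0$ for every $\epsilon>0$, and $h_\lambda$ is not constant.

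*Step 4: conclusion of (i).* Use coordinates $\vartheta=(u,v,h)$ defined by $\mu=\mu_0+\sigma u$ and $(\alpha/K)^h=\sigma e^v$. The true value is $\vartheta_0=(0,0,H)$. By Cauchy–Schwarz, $\Phi$ has the unique maximizer $(1,H)$, so Step 2 gives $\hat\vartheta\xrightarrow{\mathbb P}\vartheta_0$.

Put $\epsilon_n=b^{-H}/\sigma\to0$. Choose deterministic balls $\mathcal N_n$ around $\vartheta_0$ such that $\mathbb P(\hat\vartheta\in\mathcal N_n)\to1$ and the radii tend to zero more slowly than $\epsilon_n$. Write $\Psi=V/(K\sigma^2)$ and $g_k=\langle g\rangle_k$.

We first find the Hessian of $\Psi$ on $\mathcal N_n$. There $\log\alpha=o(\log K)$, and the first two derivatives of $\log\alpha$ are $O(\log K)$. Call a lag *small* if $k\le K^{1/2-H}$. For all lags, $1-\rho_k\ge K^{-o(1)}$, and the first two derivatives of $\rho_k$ are $O(\log^2K)$. By (A.6), the small lags contribute $O_P(K^{H-1/2+o(1)})=o_P(1)$ to the Hessian.

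For the other lags, $\rho_k\to0$ uniformly. With $t=k/K$,
$$
\rho_k/\sigma=e^vt^{-h}(1+\alpha/k)^{-h}.
$$
The last factor tends to one and its first two derivatives tend to zero, uniformly. Fix $H'\in(H,1/2)$. Then $\rho_k/\sigma$ and its first two derivatives are bounded by $Ct^{-H'}$. For fixed $t$, uniformly on $\mathcal N_n$,
$$
(\rho_k-r_k)/\sigma\to0,\qquad\nabla_{v,h}\rho_k/\sigma\to\phi(t):=t^{-H}(1,-\log t)^\top .
$$
Lemma A.1 and the values of the expectations at $(\mu,\varrho,\varrho')=(\mu_0,0,0)$ give
$$
\partial_\varrho^2g_k=-1+o(1),\quad\partial_\mu\partial_\varrho g_k=o(1),\quad\partial_\mu^2g_k=o(1),\quad
\langle a_\mu\rangle_k=(1+o(1))r_k+o(\sigma).
$$
These bounds hold in $L^1$, uniformly in $k$, for the supremum over $\mathcal N_n$ and $\varrho\in[0,\rho_k]$. Integrating the first and using the last gives $\sigma^{-1}\partial_\varrho g_k(\mu,\rho_k)=(r_k-\rho_k)/\sigma+o(t^{-H'})$. By (A.10), the chain rule and dominated convergence, uniformly on $\mathcal N_n$,
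$$
-\nabla^2\Psi\xrightarrow{\mathbb P}\Omega:=\operatorname{diag}(2/\mu_0,I),\qquad I=\int_0^1\phi\phi^\top .
$$

We next find the gradient at $\vartheta_0$. The score of each lag has mean zero, so Lemma A.1 gives $\partial_u\Psi=O_P(\epsilon_n)$. It also shows that the small lags contribute $o_P(\epsilon_n)$ to $\nabla_{v,h}\Psi$. The function $\partial_\varrho g(\cdot,\cdot;\mu_0,r_k)-a_{\mu_0}$ is $r_k$ times a polynomially bounded function. Hence, in $L^1$,
$$
\partial_\varrho g_k(\mu_0,r_k)=\hat r_k-w_kr_k+O(r_kb^{-H}).
$$
By (A.18) and Cauchy–Schwarz,
$$
\nabla_{v,h}\Psi(\vartheta_0)=\frac{D_0-1}\sigma\int_0^1\phi+o_P(\epsilon_n).
$$

The estimator maximizes $\Psi$ to within $1/(nK\sigma^2)=o(\epsilon_n^2)$. Use Taylor's formula to compare it first with $\vartheta_0$, and then with $\vartheta_0+\Omega^{-1}\nabla\Psi(\vartheta_0)$. This gives $\hat\vartheta-\vartheta_0=\Omega^{-1}\nabla\Psi(\vartheta_0)+o_P(\epsilon_n)$. With $z=1-2H$,
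$$
I^{-1}=\begin{pmatrix}2z&-z^2\\-z^2&z^3\end{pmatrix},\qquad
\int_0^1\phi=\begin{pmatrix}(1-H)^{-1}\\(1-H)^{-2}\end{pmatrix}.
$$
Therefore
$$
\hat H-H=-\frac{H(1-2H)^2}{(1-H)^2}\cdot\frac{\bar X-\mu_0}{\mu_0\sigma}+o_P(\epsilon_n).
$$

The stable limit of $\bar X$ is known (Doukhan et al., 2019; Bennedsen et al., 2023, Theorem 3.6). We rederive it to fix the constant. Put $a_n=K\lambda_n^{1/(1+H)}$ and recall that $n\bar X=\sum_J|J|N_J$. By (A.2), the mean number of lengths above $a_nx$ tends to $\Pi(x,\infty)$. By (A.3), after division by $a_n$, the lengths below $\epsilon a_n$ contribute variance $O(\epsilon^{1-H})$, and those above $a_n/\epsilon$ contribute mean $O(\epsilon^H)$. Hence
$$
\lambda_n^{H/(1+H)}\,\frac{\bar X-\mu_0}{\mu_0\sigma}=\frac{n(\bar X-\mu_0)}{a_n}\xrightarrow dZ .
$$
Since $\epsilon_n\asymp\lambda_n^{-H/(1+H)}$, part (i) follows. ∎

### A.5 Proof of Theorem 3.3

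We have $K=B^{\tau+o(1)}$, and $h^*$ solves $1-H-h^*=\tau(1-2h^*)$. Since $1\le\tau\le1+H$,
$$
H\le h^*\le\frac{2H}{1+2H}<\min\Big(\frac12,\frac{2H}\tau\Big).
$$
Take $\epsilon>0$ with $h^*+2\epsilon$ below this minimum. Use the competitor $(\alpha_0,h)$ with $h=h^*+\epsilon$. Then
$$
\|\rho\|^2=B^{\tau(1-2h)+o(1)},\qquad e_n^2\le B^{\tau-4H+o(1)},\qquad\tau-4H<\tau(1-2h)<1-H-h .
$$
So (A.14) and Lemma A.3(b) give $\hat V\succeq B^{1-H-h}$.

On $\{\hat H\ge h+\epsilon\}$, compactness gives $\hat\rho_k\le Ck^{-h-\epsilon}$. By (A.13) and Lemma A.3(b), $\hat V\le O_P(B^{1-H-h-\epsilon}+e_n^2)$ on this event.

On $\{\hat H\le h^*-\epsilon\}$, compactness gives $\|\hat\rho\|\ge cK^{1/2-h^*+\epsilon}$. In (A.16) with $s=h^*$, the coefficient of $\|\hat\rho\|$ is $O_P(K^{1/2-h^*+o(1)})$. The quadratic term therefore dominates, and $\hat V\le O_P(1+e_n^2)$ on this event.

Both bounds are $o_P(B^{1-H-h})$, so both events have probability tending to zero. ∎

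### A.6 Proof of Theorem 4.1

The estimator is scale invariant, so we rescale the marks to have $\sum_yy^2\eta(y)=1$. Let $\pi_J$ and $\mu_0=Leb(A)$ correspond to $\nu=1$. Then $X_i=\sum_{J\ni i}\sum_yyN_{J,y}$, where the $N_{J,y}$ are independent and Poisson with means $\pi_J\eta(y)$. Also $\operatorname{Var}X_i=\mu_0$. Put $Y_i=X_i-\mathbb EX_i$, and replace $N_J$ by $\sum_yy^2N_{J,y}$ in $D_k$.

We still have $D_k\ge0$ and $\mathbb ED_k=w_kr_k$. The expected number of long points, the means $\mu_i''$, and the variances of the $D_k$ and their differences change only by constant factors. These are $\sum_y\eta(y)$, $\sum_yy\eta(y)$ and $\sum_yy^4\eta(y)$, respectively. The variable $U_{ij}$ becomes a sum over pairs $(J,y)$, $(J',y')$ with weights $yy'$, and its covariance formula is unchanged.

Hence Lemma A.2 holds. So does Lemma A.3, where in bounding $\xi_n$ we count only the points with one fixed mark. Equations (A.15) and (A.18) hold with the same proofs. Splitting at length $b$ and using (A.3) gives $D_0-1=O_P(b^{-\gamma})$.

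With $\bar Y=\zeta_0/2=O_P(b^{-\gamma})$, we have
$$
\check r_k=c_n\{\hat r_k+\mu_0^{-1}(w_k\bar Y^2-\bar Y\zeta_k)\},\qquad
c_n=(\hat r_0-\bar Y^2/\mu_0)^{-1}\xrightarrow{\mathbb P}1 .
$$
The estimator maximizes, to within $1/n$,
$$
V(\rho)=\sum_k\rho_k\check r_k-\tfrac12\|\rho\|^2=c_n\Lambda(\rho)-\tfrac12\|\rho\|^2+O_P(e_n)\|\rho\|,
$$
where the error is uniform in $\rho$. This gives (A.11)–(A.14) with $Q(\rho)=\frac12\|\rho\|^2$ and without the terms in $\hat\mu$ and $\ell$.

If $H>1/2$, then $\sum_k(1-w_k)^2r_k^2\to0$. Comparing the fitted sequence $\check\rho$ with $r$ and using (A.15) gives $\|\check\rho-r\|^2\le o_P(1)(1+\|\check\rho\|^2)$. So $\check\rho_1$, $\check\rho_2$ and hence $\check H$ are consistent.

The remaining arguments use only the bounds just listed, the ergodic theorem and Lemma A.4. The case $H=1/2$ and the limit $1/2$ follow as in Section A.4. Consistency for $K=o(b)$ follows from Steps 1 and 2 there, with $F(t)=t^{-H}$. Part (ii) follows as in Section A.5. ∎
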